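# Dyadic Q-learning: Minimax Rates without Burn-in and without a Matrix Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning can be made statistically optimal by storing a matrix, as in Zap Q-learning and model-based methods, or by waiting through a long burn-in period. This paper shows that for finite Markov decision processes neither is necessary. A new Q-learning algorithm is introduced whose memory is nearly linear in the number $SA$ of state-input pairs, and whose work per observation is polylogarithmic. Over $K$ episodes of length $H$ its regret is $\tilde O(\sqrt{SAH^3K})$ for every $K$. This answers the question of whether a model-free algorithm can be minimax optimal at all sample sizes. The same theorem gives minimax bounds without burn-in for discounted, average reward and shortest path problems. In these three cases the bounds also improve on those known for model-based algorithms. The proofs rest on an entropy inequality for the difference between two optimistic value functions.

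## 1 Introduction

A reinforcement learning algorithm should learn from as little data as possible, control the system well while it learns, and be cheap to run. This paper shows that for a finite Markov decision process (MDP) the three requirements can be met together, at every run length, up to logarithmic factors.

Consider an MDP with $S$ states, $A$ inputs, and state-input sequence $Z_n=(X_n,U_n)$. Watkins' algorithm [24] is the recursion
$$
Q_{n+1}(Z_n)=Q_n(Z_n)+\alpha_{n+1}\big[r(Z_n)+\gamma\max_uQ_n(X_{n+1},u)-Q_n(Z_n)\big].
$$
It stores only $d=SA$ numbers, but it is slow. With the standard step-size, the mean square error may decay as $n^{-2(1-\gamma)}$ [8].

Zap Q-learning [8] uses a matrix gain to obtain the optimal asymptotic covariance. Chen, Devraj, Lu, Bušić and Meyn [7] extended the algorithm to nonlinear function approximation. Three issues remain, even for a tabular basis:

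- The gain is a $d\times d$ matrix, which amounts to an estimate of the model.
- Optimality is asymptotic, with no bound on the transient.
- The training input may not depend on the estimates.

The first and third are raised in the conclusions of [7].

The three issues meet in one question about *regret*, the reward lost while learning. For $K$ episodes of length $H$ the minimax regret is of order $\min\{HK,\sqrt{SAH^3K}\}$, up to logarithms [9, 27]. Learning therefore becomes possible when $K\approx SAH$. The number of episodes an algorithm needs before it attains the minimax rate is called its *burn-in*.

Zhang, Chen, Lee and Du [27] proved that a model-based algorithm has no burn-in. They asked whether this is possible for a *model-free* algorithm, meaning one whose memory is too small to hold the transition law [14, 21]. The best model-free bound requires $K\ge SAH^9$ [16].

The difficulty is to estimate the conditional mean of a value function $V_n$ that keeps changing. A model-based algorithm evaluates $V_n$ on all past samples. This costs memory, and the dependence between $V_n$ and the samples usually costs an additional factor $S$ in the transient. A model-free algorithm must average outdated values. The standard remedy is to subtract a reference function, but the known analyses gain from it only once the reference is accurate to within a power of $1/H$.

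**Contributions.**

**(i)** *Dyadic Q-learning* is introduced. It keeps logarithmically many frozen copies of the value function, with the $j$th copy refreshed every $2^j$ steps. Starting from $V_0\equiv1$, it uses the identity
$$
V_n=1-\sum_{j\ge0}\big(V_{a_{j+1}(n)}-V_{a_j(n)}\big),\qquad a_j(n):=2^j\lfloor n/2^j\rfloor. \tag{1}
$$
The conditional mean of each term is estimated from the observations that arrive after that term is frozen. The input is greedy, and no transition is stored.

**(ii)** A single inequality, Thm. 2.1, gives the bounds in the second column below. Logarithms are omitted, and "$+$" marks a term added to the bound in that column. The notation is defined in Section 3. The comparisons are with the best bounds known to me.

| Problem | This paper | Earlier model-free | Earlier model-based |
|---|---|---|---|
| Finite horizon regret | $\sqrt{SAH^3K}$ | $+\,SAH^6$ [16] | same [27] |
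| Discounted regret | $\sqrt{SAT/(1-\gamma)}$ | burn-in $SA/(1-\gamma)^{13}$ [13] | $+$ terms of order $S^2A$ or more [11, 26] |
| Average reward regret | $\sqrt{H_{\rm sp}SAT}$ | $H_{\rm sp}S^5A^2\sqrt T$ [30] | $+\,H_{\rm sp}S^2A$ [26] |
| Shortest path regret | $B_*\sqrt{SAK}+B_*SA$ | $+\,B_*^5S^2A/c_{\min}^4$ [6] | $+\,B_*S^2A$ [22] |
| Simulator calls to estimate $V^*$ | $SA/((1-\gamma)^3\varepsilon^2)$ | $+\,SA/(1-\gamma)^2$ [15] | same [17, 33] |

The leading terms match the lower bounds of [9], [18], [12], [19] and [3], respectively.

**(iii)** The main technical contribution is a bound on the fluctuations of $V_a-V_n$ along the trajectory. The bound is in terms of the algorithm's own Bellman error. It does not require either function to be close to the optimal value function, which is why there is no burn-in.

**Literature review.** Monotone optimistic updates appear in delayed Q-learning [21]. The first $\sqrt K$ regret bound for Q-learning is due to Jin et al. [14]. Reference functions were developed for sampling from a simulator in [20, 23]. They were brought to the online problem in [31], where the minimax rate was obtained after a long burn-in. The burn-in was shortened in [16], and in [13] for a closely related notion of discounted regret.

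The closest algorithm is that of Jin, Karmarkar, Sidford and Wang [15], who estimate successive increments of a monotone value iteration using a simulator. Nested reference points are used in stochastic optimization [32], and dyadic partial sums such as (1) are familiar from [10].

Among model-based methods, the use of the law of total variance goes back to [3, 4]. Bounding the total variance by the sum of the exploration bonuses is an idea found in [29], and Prop. A.4 below is a scale-free relative of that argument. The removal of burn-in in [27] relies on independence between the samples at different stages of an episode. This independence is not available when states recur.

For average reward, minimax rates for large $T$ were obtained in [28, 5, 26], and model-free bounds in [25, 30]. Treating this problem by a search over the gain is in the spirit of [1].

## 2 Dyadic Q-learning

**Preliminaries.** One model covers all of the criteria. The state space $\mathsf X$ and input space $\mathsf U$ are finite, $\mathsf Z=\mathsf X\times\mathsf U$, and $d=|\mathsf Z|$. Each pair $z$ has a reward $r(z)\in[-1,1]$ and a discount factor $\gamma(z)\in[0,1]$.

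A pair is *terminal* if $\gamma(z)=0$. Each non-terminal pair has a transition pmf $P_z$ on $\mathsf X$, and we write $P_zV=\sum_yP_z(y)V(y)$. Define
$$
\mathcal TV(z):=\min\{1,\ r(z)+\gamma(z)P_zV\},
$$
where $\gamma(z)P_zV:=0$ if $z$ is terminal.

The learner knows $\mathsf X$ and $\mathsf U$. After choosing $U_n$ it observes $r_n=r(Z_n)$, $\gamma_n=\gamma(Z_n)$ and $X_{n+1}$.

The parameters are a bound $N=2^L$ on the run length, with $L\ge1$, and a confidence level $\delta\in(0,1)$. Put
$$
\iota:=2L+\log(6d/\delta).
$$
Throughout, $y_+=\max(y,0)$, and $C$ is an absolute constant whose value may change from line to line.

**Algorithm.** Initialize $Q_0\equiv1$. At time $n<N$, set
$$
V_n(x)=\big(\max_uQ_n(x,u)\big)_+,\qquad U_n\in\arg\max_uQ_n(X_n,u),
$$
with a fixed rule for ties. The terms in (1) are denoted
$$
D_n^j:=V_{a_{j+1}(n)}-V_{a_j(n)},\qquad 0\le j<L .
$$
The function $D^j_n$ is known at time $a_j(n)$, and is the same for the $2^j$ steps that begin there.

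Each increment is cut into slices according to magnitude. For $1\le k\le L$, let
$$
w_k=2^{-k},\qquad s_k(y)=\min\{(y-w_k)_+,\,w_k\},\qquad F_n^{jk}=s_k\circ D_n^j .
$$
For $y\in[0,1]$ the slices satisfy
$$
\sum_{k=1}^Ls_k(y)=(y-1/N)_+ . \tag{2}
$$

Consider the times $t\in[a_j(n),n]$ at which $Z_t=Z_n$, and let $\nu_n^j\ge1$ be their number. Let $\hat m_n^{jk}$ and $\hat v_n^{jk}$ be the mean and variance of the empirical distribution of $F_n^{jk}(X_{t+1})$ over these times. The update is
$$
\ell_n^{jk}=\Big(\hat m_n^{jk}-\sqrt{2\hat v_n^{jk}\iota/\nu_n^j}-3w_k\iota/\nu_n^j\Big)_+ , \tag{3a}
$$
$$
Q_{n+1}(Z_n)=\min\Big\{Q_n(Z_n),\ \Big\lceil r_n+\gamma_n\Big(1-\sum_{j,k}\ell_n^{jk}\Big)\Big\rceil_N\Big\}, \tag{3b}
$$
where $\lceil\cdot\rceil_N$ rounds up to a multiple of $1/N$. The other entries of $Q_n$ are unchanged. On every sample path,
$$
1=V_0\ge V_1\ge\dots\ge V_N\ge0.
$$

The algorithm stores $O(dL^2)$ integers of $O(L)$ bits. It uses $O(L^2+\log|\mathsf U|)$ arithmetic operations per step. Details are in Appendix A.4.

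**Regret Analysis.**

*Assumptions:*

**(A1)** If $Z_n$ is non-terminal, then the conditional law of $X_{n+1}$ given the past is $P_{Z_n}$. The initial state is arbitrary. The state following a terminal pair is also arbitrary, and may depend on the past.

**(A2)** There is a function $h:\mathsf X\to[0,1]$ satisfying $h(x)\le\max_u\mathcal Th(x,u)$ for each $x$.

Assumption (A2) is a normalization. In applications $h$ is the rescaled optimal value function, which the learner does not know. No irreducibility or mixing is assumed.

The Bellman error at the current pair is
$$
\beta_n:=Q_n(Z_n)-\mathcal TV_n(Z_n).
$$
Put $\lambda_n:=1-\gamma_n+(r_n)_+$ and $\gamma_{-1}:=0$, and define
$$
\mathcal B_m=\sum_{n<m}\beta_n,\qquad
\mathcal R_m=\sum_{n<m}\big[(1-\gamma_{n-1})V_n(X_n)-r_n\big],\qquad
\Lambda_m=\sum_{n<m}\lambda_n .
$$
In an episodic problem, $\mathcal R_m$ is the reward predicted at the start of each episode minus the reward received, summed over episodes. If rewards are non-negative and sum to at most one per episode, then $\Lambda_m$ is at most twice the number of episodes.

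**Theorem 2.1.** *Suppose that (A1) and (A2) hold. With probability at least $1-\delta$, the following hold for all $m\le N$:*

*(i) $Q_m\ge\mathcal TV_m$ and $V_m\ge h$.*

*(ii) The total Bellman error and the regret satisfy*
$$
\max\{\mathcal B_m,\mathcal R_m\}\le C\big(\iota^5\sqrt{d\Lambda_m}+\iota^{10}d\big).
$$

The transient term is $d$ times a power of a logarithm. In general a loss of order $d$ is incurred merely by trying each pair once.

**Overview of Proof of Thm. 2.1.** Since (3a) is a lower confidence bound, every iterate is a supersolution of the Bellman equation. This is part (i).

Fix $a\le n$, and let $W=V_a-V_n\ge0$. The old function $V_a$ satisfies the Bellman inequality for *every* input. The current function satisfies the Bellman equation, up to $\beta_n$, for the *chosen* input. Subtracting gives
$$
P_{Z_n}W\le W(X_n)+\beta_n+\lambda_n . \tag{4}
$$
Thus $W$ is nearly a non-negative supermartingale along the trajectory. Applying the concave function $y\log(e/y)$ shows that the total conditional variance of $\sqrt W$ is $\tilde O(\mathcal B_m+\Lambda_m+d)$.

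The square root matters because the size of $W$ is not known. Roughly, the variance of $W$ is its mean times the variance of $\sqrt W$. The means are controlled by monotonicity: at a fixed pair and a fixed level $j$, the means of all the increments sum to at most one.

This approximation fails for increments that are large but rare. They are handled by passing to the longest dyadic interval over which the mean increment stays small. The result is
$$
\mathcal B_m=\tilde O\Big(\sqrt{d(\mathcal B_m+\Lambda_m+d)}\Big),
$$
and part (ii) follows on solving for $\mathcal B_m$.

## 3 Applications

Consider an MDP with $S$ states and $A$ inputs. Except in part (iv) below, the reward is a function of the state and input (and of the stage, in part (i)) with values in $[0,1]$. Value functions in this section are not normalized.

**Theorem 3.1.** *Each statement below holds with probability at least $1-\delta$, for an algorithm based on (3) with the memory and per-step cost stated in Section 2. In each case $\iota$ is logarithmic in the parameters of the problem and in $1/\delta$.*

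*(i) **Finite horizon.** Suppose that the horizon is $H$, that transitions may depend on the stage, and that the initial states $x_k$ are arbitrary. Let $\phi_k$ be the policy used in episode $k$. For every $K\ge1$,*
$$
\sum_{k=1}^K\big[V^*(x_k)-V^{\phi_k}(x_k)\big]\le C\iota^5\sqrt{SAH^3K}.
$$
*The memory is $\tilde O(SAH)$.*

*(ii) **Discounted reward.** For every $\gamma\in(0,1)$ and $T\ge1$, along a single trajectory,*
$$
\sum_{n<T}\big[(1-\gamma)V^*(X_n)-r(Z_n)\big]\le C\iota^5\sqrt{\frac{SAT}{1-\gamma}} .
$$

*(iii) **Average reward.** Suppose that there is a solution to*
$$
\eta^*+h^*(x)=\max_u\{r(x,u)+P_{(x,u)}h^*\},
$$
*as there is for any weakly communicating MDP. Let $H_{\rm sp}\ge1$ be a known upper bound on $\max h^*-\min h^*$. For every $T\ge1$, along a single trajectory,*
$$
\sum_{n<T}\big[\eta^*-r(Z_n)\big]\le C\iota^5\sqrt{H_{\rm sp}SAT}.
$$

*(iv) **Shortest path.** Suppose that a cost in $[c_{\min},1]$ is paid at each step until a goal is reached. Suppose that the optimal expected cost satisfies $J^*\le B_*$, where $c_{\min}>0$ and $B_*\ge1$ are known. For every $K\ge1$, the total cost of $K$ episodes is at most*
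$$
\sum_{k=1}^KJ^*(x_k)+CB_*\big(\iota^5\sqrt{SAK}+\iota^{10}SA\big).
$$
*The dependence on $1/c_{\min}$ is only through $\iota$.*

*(v) **Estimation with a simulator.** Suppose that transitions of a discounted MDP can be sampled from any pair. For every $\varepsilon\in(0,1/(1-\gamma)]$, an estimate satisfying $\|\widehat V-V^*\|_\infty\le\varepsilon$ is obtained from at most*
$$
C\iota^{10}\frac{SA}{(1-\gamma)^3\varepsilon^2}
$$
*samples.*

Parts (i), (ii) and (iv) use the algorithm (3) with rescaled rewards. Part (iii) adds a search for $\eta^*$, and part (v) adds a rule for choosing initial states. The proofs are in Appendix A.3.

## 4 Conclusions

For a finite MDP, a model or a matrix gain gives no more than a logarithmic advantage in any of the five worst-case measures considered here. A logarithmic number of frozen value functions can take its place.

The results have limits. The logarithmic factors are large, and the algorithm has not been tested numerically. The bounds are minimax, so they do not recover the exact asymptotic covariance of Zap Q-learning or the variance-dependent bounds of [26, 27]. Part (v) of Thm. 3.1 concerns values and not policies. Part (i) does not exploit transitions that are the same at every stage.

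Function approximation is not treated. The proof uses monotonicity of the iterates and a pointwise Bellman inequality, and projection destroys both. It remains open whether the matrix gain in [7] can be removed without loss in that setting.

## References

[1] J. Abounadi, D. Bertsekas, V. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.*, 2001.

[2] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 2009.

[3] M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[4] M. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[5] V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*, 2024.

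[6] L. Chen, M. Jafarnia-Jahromi, R. Jain, H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*, 2021.

[7] S. Chen, A. Devraj, F. Lu, A. Bušić, S. Meyn. Zap Q-learning with nonlinear function approximation. arXiv:1910.05405.

[8] A. Devraj, S. Meyn. Zap Q-learning. *NeurIPS*, 2017.

[9] O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*, 2021.

[10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[11] J. He, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. *NeurIPS*, 2021.

[12] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

[13] X. Ji, G. Li. Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. *NeurIPS*, 2023.

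[14] C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[15] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

[16] G. Li, L. Shi, Y. Chen, Y. Gu, Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. *NeurIPS*, 2021.

[17] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Oper. Res.*, 2024.

[18] S. Liu, H. Su. Regret bounds for discounted MDPs. arXiv:2002.05138.

[19] A. Rosenberg, A. Cohen, Y. Mansour, H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.

[20] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

[21] A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.

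[22] J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko, A. Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.

[23] M. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.

[24] C. Watkins, P. Dayan. Q-learning. *Machine Learning*, 1992.

[25] C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. *ICML*, 2020.

[26] G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. Preprint, 2026.

[27] Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024.

[28] Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.

[29] Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

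[30] Z. Zhang, Q. Xie. Sharper model-free reinforcement learning for average-reward Markov decision processes. *COLT*, 2023.

[31] Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

[32] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[33] M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## A Appendices

### A.1 Concentration inequalities

Two standard bounds are needed.

**Lemma A.1.** *Let $Y_1,\dots,Y_\nu$ be i.i.d. on $[0,w]$, with mean $\mu$ and variance $\sigma^2$. Let $\hat m,\hat v$ be the mean and variance of their empirical distribution, and put*
$$
\ell=\big(\hat m-\sqrt{2\hat v\iota/\nu}-3w\iota/\nu\big)_+.
$$
*With probability at least $1-4e^{-\iota}$,*
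$$
0\le\mu-\ell\le\min\big\{\mu,\ 3\sigma\sqrt{\iota/\nu}+9w\iota/\nu\big\}.
$$

*Proof.* The empirical Bernstein inequality [2, Thm. 1] states that, with probability at least $1-3e^{-\iota}$,
$$
|\hat m-\mu|\le\sqrt{2\hat v\iota/\nu}+3w\iota/\nu.
$$
On this event $0\le\ell\le\mu$, and $\mu-\ell$ is at most twice the right hand side.

The variables $(Y_i-\mu)^2$ are bounded by $w^2$ and have variance at most $w^2\sigma^2$. By Bernstein's inequality, with probability at least $1-e^{-\iota}$,
$$
\hat v\le\frac1\nu\sum_i(Y_i-\mu)^2\le\sigma^2+w\sigma\sqrt{2\iota/\nu}+w^2\iota/\nu\le\big(\sigma+w\sqrt{\iota/\nu}\big)^2 .
$$
Substitution completes the proof. ∎

**Lemma A.2.** *Let $\{\xi_n\}$ be a martingale difference sequence with $\xi_n\le1$ and conditional variances $\{v_n\}$. Fix $\theta\in(0,1]$. With probability at least $1-e^{-\iota}$,*
$$
\sum_{n<m}\xi_n\le\theta\sum_{n<m}v_n+\iota/\theta\qquad\text{for all }m.
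$$

*Proof.* We have $e^y\le1+y+y^2$ for $y\le1$. Hence $\exp\sum_{n<m}(\theta\xi_n-\theta^2v_n)$ is a non-negative supermartingale, and the maximal inequality applies. ∎

### A.2 Proof of Thm. 2.1

#### A.2.1 Generalities

The theorem is deduced here from two propositions, which are proved in the next two subsections.

For $W:\mathsf X\to[0,1]$ and a non-terminal pair $z$, define the *dispersion*
$$
\rho_z(W):=P_z\big(\sqrt W-\sqrt{P_zW}\big)^2 .
$$
For $0\le j\le L$ and $n<N$, put
$$
W_n^j=V_{a_j(n)}-V_n,\qquad \rho_n^j=\rho_{Z_n}(W_n^j),\qquad \rho_n=\frac1N+\sum_{j=1}^L\rho_n^j .
$$
Observe that $W_n^0=0$, $W_n^L=1-V_n$ and $D_n^j=W_n^{j+1}-W_n^j$.

The estimation errors are
$$
e_n^{jk}=P_{Z_n}F_n^{jk}-\ell_n^{jk},\qquad e_n=\sum_{j,k}e_n^{jk}.
$$
When $Z_n$ is terminal we set $\rho_n^j=e_n^{jk}=0$.

Let $g(y)=y\log(e/y)$ on $(0,1]$, with $g(0)=0$ and $g(y)=1$ for $y>1$. This function is concave and non-decreasing, and hence subadditive. Its tangent at $1/N$ gives $g(y)\le y\log N+1/N$. Consequently,
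$$
g(y+y')\le g(y)+Ly'+1/N,\qquad y,y'\ge0. \tag{5}
$$
On $[0,1]$ the derivative of $s\mapsto g(s^2)$ is $-4s\log s\in[0,4/e]$, and that of $s\mapsto s^2$ is at most 2. Therefore
$$
\operatorname{Var}_{P_z}\big(g(W)\big)\le\tfrac52\rho_z(W),\qquad \operatorname{Var}_{P_z}(W)\le4\rho_z(W). \tag{6}
$$

Let $\mathcal E$ be the event on which the following three statements hold.

**(E1)** For each $n<N$ with $Z_n$ non-terminal, and each $j,k$,
$$
0\le e_n^{jk}\le\min\Big\{P_{Z_n}F_n^{jk},\ 3\sqrt{\operatorname{Var}_{P_{Z_n}}(F_n^{jk})\,\iota/\nu_n^j}+9w_k\iota/\nu_n^j\Big\}.
$$

**(E2)** For $1\le j\le L$ and $m\le N$,
$$
M_m^j:=\sum_{n<m:\ \gamma_n>0}\big[g(W_n^j(X_{n+1}))-P_{Z_n}g(W_n^j)\big]\le\frac12\sum_{n<m}\rho_n^j+5\iota .
$$

**(E3)** For $\theta\in\{1,\frac12,\dots,2^{-L}\}$ and $m\le N$,
$$
M_m:=\sum_{n<m}\gamma_n\big[P_{Z_n}V_n-V_n(X_{n+1})\big]\le4\theta\sum_{n<m}\rho_n^L+\iota/\theta .
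$$

**Lemma A.3.** *The event $\mathcal E$ has probability at least $1-\delta$. On this event, Thm. 2.1 (i) holds, $V_n(X_n)=Q_n(Z_n)$ for all $n<N$, and*
$$
\mathcal B_m\le\sum_{n<m}e_n+3d+L+1,\qquad m\le N. \tag{7}
$$

*Proof.* Fix a non-terminal $z$, indices $j,k$, a multiple $a<N$ of $2^j$, and a count $\nu\le2^j$. The function $F_a^{jk}$ is determined by the history up to and including $X_a$. Given this history, (A1) implies that the states following successive visits to $z$ at times $t\ge a$ are i.i.d. with law $P_z$. If there are fewer than $\nu$ visits, complete the sequence with independent draws.

Lemma A.1 applies to the first $\nu$ of these states. There are at most $dL^2N$ choices of $(z,j,k,a,\nu)$, and together they cover (E1).

Statements (E2) and (E3) follow from Lemma A.2 and (6), with $\theta=1/5$ for (E2). The total probability of failure is at most
$$
(4dL^2N+2L+1)e^{-\iota}\le6dL^2Ne^{-\iota}\le\delta.
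$$

Now work on $\mathcal E$. By (1), (2) and (E1), when $Z_n$ is non-terminal,
$$
P_{Z_n}V_n\le1-\sum_{j,k}\ell_n^{jk}\le P_{Z_n}V_n+e_n+L/N. \tag{8}
$$

Part (i) holds at time zero. Suppose that it holds at time $n$. The first inequality in (8), together with (3b), gives $Q_{n+1}\ge\mathcal TV_n$. Monotonicity of $\mathcal T$ then gives $Q_{n+1}\ge\mathcal TV_{n+1}$, and also
$$
\max_uQ_{n+1}(x,u)\ge\max_u\mathcal Th(x,u)\ge h(x)\ge0 .
$$
This proves (i). It also shows that the positive part in the definition of $V_n$ has no effect, so that $V_n(X_n)=Q_n(Z_n)$.

The second inequality in (8), with $Q_{n+1}\le1$, gives
$$
Q_{n+1}(Z_n)\le\mathcal TV_n(Z_n)+e_n+(L+1)/N.
$$
This holds at terminal pairs as well. If $n'<n$ are consecutive visits to $z$, then $Q_n(z)=Q_{n'+1}(z)$, and so
$$
\beta_n\le e_{n'}+(L+1)/N+\gamma(z)P_z(V_{n'}-V_n).
$$
For each $z$ the last terms sum to at most one, and $\beta_n\le2$ at the first visit. This proves (7). ∎

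The first proposition bounds the dispersion by the Bellman error. The second bounds the estimation error by the dispersion.

**Proposition A.4.** *On $\mathcal E$, for all $m\le N$,*
$$
\sum_{n<m}\rho_n\le C\iota^2(\mathcal B_m+\Lambda_m+d).
$$

**Proposition A.5.** *On $\mathcal E$, for each $j,k$, there are numbers $\kappa_n\ge0$ satisfying*
$$
e_n^{jk}\le17\sqrt{\rho_n\kappa_n}+36\kappa_n\quad(n<N),\qquad \sum_{n<N}\kappa_n\le9d\iota^4 .
$$

*Proof of Thm. 2.1.* Work on $\mathcal E$, where (i) has been established. Apply Prop. A.5 and the Cauchy–Schwarz inequality to each of the $L^2\le\iota^2$ pairs $(j,k)$. With (7) and Prop. A.4, this gives
$$
\mathcal B_m\le C\iota^4\Big(d\sum_{n<m}\rho_n\Big)^{1/2}+C\iota^6d\le C\iota^5\sqrt{d(\mathcal B_m+\Lambda_m+d)}+C\iota^6d .
$$
The bound on $\mathcal B_m$ follows, since $C\iota^5\sqrt{d\mathcal B_m}\le\frac12\mathcal B_m+\frac12C^2\iota^{10}d$.

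To bound $\mathcal R_m$, put $\Delta_n=V_n(X_{n+1})-V_{n+1}(X_{n+1})\ge0$. By monotonicity,
$$
\sum_{n<N}\Delta_n\le\sum_x\big(V_0(x)-V_N(x)\big)\le d. \tag{9}
$$
Since $\beta_n\ge V_n(X_n)-r_n-\gamma_nP_{Z_n}V_n$, we have
$$
V_n(X_n)-r_n-\gamma_nV_{n+1}(X_{n+1})\le\beta_n+\gamma_n\big[P_{Z_n}V_n-V_n(X_{n+1})\big]+\Delta_n .
$$
The left hand side sums over $n<m$ to $\mathcal R_m-\gamma_{m-1}V_m(X_m)$. Hence
$$
\mathcal R_m\le\mathcal B_m+M_m+d+1.
$$

Let $R=\sum_{n<m}\rho_n^L\le N$. In (E3), take $\theta=1$ if $R\le\iota$. Otherwise take $\theta$ within a factor of two of $\sqrt{\iota/R}$. Then, by Prop. A.4,
$$
M_m\le C(\sqrt{\iota R}+\iota)\le\mathcal B_m+C\big(\iota^{3/2}\sqrt{\Lambda_m+d}+\iota^3\big).
$$
The bound on $\mathcal R_m$ now follows from the bound on $\mathcal B_m$. ∎

#### A.2.2 Analysis of the dispersion along the trajectory

*Proof of Prop. A.4.* We first verify (4). Suppose that $z=Z_n$ is non-terminal and $a\le n$. Since $V_a\le1$, the minimum in the definition of $\mathcal T$ removes at most $(r_n)_+$. Lemma A.3 therefore gives
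$$
r_n+\gamma_nP_zV_a\le\mathcal TV_a(z)+(r_n)_+\le V_a(X_n)+(r_n)_+ ,
$$
$$
r_n+\gamma_nP_zV_n\ge\mathcal TV_n(z)=V_n(X_n)-\beta_n .
$$
Subtract these, and use $P_zW\le\gamma_nP_zW+1-\gamma_n$ for $W=V_a-V_n$. The result is (4).

Next, the dispersion is dominated by an entropy. For $y,\mu>0$, the bound $\log(y/\mu)\ge2(1-\sqrt{\mu/y})$ gives
$$
y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2.
$$
This extends to $y=0$ by continuity. Taking $\mu=P_zW$ and averaging,
$$
\rho_z(W)\le g(P_zW)-P_zg(W). \tag{10}
$$
Both sides vanish if $P_zW=0$.

Fix $j\ge1$ and put $G_n=g(W_n^j(X_n))$. Put $G_n^+=g(W_n^j(X_{n+1}))$ if $Z_n$ is non-terminal, and $G_n^+=1$ otherwise. We claim that
$$
\rho_n^j\le G_n-G_n^++(M_{n+1}^j-M_n^j)+L(\beta_n+\lambda_n)+1/N. \tag{11}
$$
At a non-terminal pair this follows from (10), (4) and (5). At a terminal pair it holds because $\rho^j_n=0$, $\beta_n\ge0$ and $\lambda_n\ge1$.

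Moreover, for $n+1<N$,
$$
G_{n+1}\le G_n^++L\Delta_n+1/N. \tag{12}
$$
This is immediate if $Z_n$ is terminal. If $a_j(n+1)\ne a_j(n)$, then $a_j(n+1)=n+1$ and $G_{n+1}=0$. In the remaining case,
$$
W_{n+1}^j(X_{n+1})=W_n^j(X_{n+1})+\Delta_n,
$$
and (5) applies.

Since $G_0=0$, (12) and (9) give $\sum_{n<m}(G_n-G_n^+)\le Ld+1$. Summing (11) and applying (E2),
$$
\frac12\sum_{n<m}\rho_n^j\le L(\mathcal B_m+\Lambda_m+d)+5\iota+2 .
$$
The proposition follows on summing over $j$. ∎

#### A.2.3 Analysis of the estimation error at a fixed pair

*Proof of Prop. A.5.* Fix $j,k$ and a non-terminal pair $z$. Write $w=w_k$, $s=s_k$ and $P=P_z$. We define $\kappa_n$ at the visits to $z$, and show that these numbers sum to at most $9\iota^4$. At terminal pairs we take $\kappa_n=0$. The argument is pathwise, so $\kappa_n$ may depend on the future.

A *dyadic interval* is a set $I=[a,a+2^i)\subset[0,N)$, where $a$ is a multiple of $2^i$. Its mean increment is
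$$
\mu(I):=P(V_a-V_{a+2^i}).
$$
This is non-negative and additive. The mean increments of the intervals of any one length sum to at most one. Call $I$ *heavy* if $\mu(I)\ge w/4$, and *light* otherwise.

For a visit $n$ to $z$, let $I=[a,a+2^{j+1})$ be the dyadic interval of length $2^{j+1}$ containing $n$. If $n$ lies in the left half of $I$, then $D_n^j=0$ and $e_n^{jk}=0$, and we put $\kappa_n=0$.

If $n$ lies in the right half, then
$$
D_n^j=D_I:=V_a-V_{a+2^j}.
$$
The count $\nu=\nu_n^j$ takes the values $1,2,\dots$ on successive visits in this half. Summing over these visits,
$$
\sum1/\nu_n^j\le1+j\log2\le L. \tag{13}
$$

*Case 1: $I$ is heavy.* Write $\mu=\mu(I)$. Let $W$ be either $W_n^j$ or $W_n^{j+1}$, and put $\chi=|\sqrt W-\sqrt{PW}|$. Since $PW\le\mu$,
$$
|W-PW|\le\chi^2+2\sqrt\mu\,\chi.
$$
Using $\min\{w,\chi^2\}\le\sqrt w\,\chi$ and $w\le4\mu$, we obtain
$$
\min\{w,|W-PW|\}\le(\sqrt w+2\sqrt\mu)\chi\le4\sqrt\mu\,\chi .
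$$

The function $s$ is 1-Lipschitz with values in $[0,w]$, and $D_I=W_n^{j+1}-W_n^j$. Hence
$$
|s(D_I)-s(PD_I)|\le\sum_{i\in\{j,j+1\}}\min\{w,|W_n^i-PW_n^i|\}.
$$
It follows that
$$
\operatorname{Var}_P(s(D_I))\le32\mu(\rho_n^j+\rho_n^{j+1})\le32\mu\rho_n.
$$
By (E1), the required bound on $e_n^{jk}$ holds with
$$
\kappa_n=\mu(I)\,\iota/\nu_n^j.
$$
By (13), these numbers sum to at most $\iota L$ over all heavy $I$.

*Case 2: $I$ is light.* Let $\bar I$ be the largest light dyadic interval containing $I$, and let $2^i$ be its length. Its left endpoint is $a_i(n)$. The function $W=W_n^i$ therefore satisfies
$$
PW\le\mu(\bar I)<w/4.
$$

For each dyadic $I'\subset\bar I$ of length $2^{j+1}$, put $f(I')=P\,s(D_{I'})$. Let $\bar f(I)$ be the sum of $f(I')$ over those $I'$ that precede or equal $I$.

The left halves of these intervals are disjoint and contained in $[a_i(n),n)$. Hence $\sum_{I'}D_{I'}\le W$ pointwise. Since $s(y)\le y\,\mathbb I\{y>w\}$,
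$$
\sum_{I'}s(D_{I'})\le W\,\mathbb I\{W>w\}\le4\big(\sqrt W-\sqrt{PW}\big)^2 .
$$
The last step uses $\sqrt{PW}\le\frac12\sqrt W$ on $\{W>w\}$. Taking means gives $\bar f(I)\le4\rho_n^i$, and so
$$
\bar f(I)+1/N\le4\rho_n. \tag{14}
$$

We also have $\operatorname{Var}_P(s(D_I))\le wf(I)$. From (E1) and (14),
$$
e_n^{jk}\le3\sqrt{wf(I)\iota/\nu}+\min\{f(I),\,9w\iota/\nu\}\le6\sqrt{wf(I)\iota/\nu}\le12\sqrt{\rho_n\kappa_n},
$$
where
$$
\kappa_n:=\frac{w\iota}{\nu_n^j}\cdot\frac{f(I)}{\bar f(I)+1/N}.
$$

It remains to sum these numbers. Within one interval $\bar I$, the values $f(I)$ sum to at most $\mu(\bar I)\le1/8$. Comparison with an integral gives
$$
\sum_{I\subset\bar I}\frac{f(I)}{\bar f(I)+1/N}\le\log(1+N/8)\le L .
$$
With (13), the contribution of $\bar I$ is at most $w\iota L^2$.

A maximal light interval is either $[0,N)$ or one half of a heavy interval. There are at most $4/w$ heavy intervals of each of the lengths $2,4,\dots,N$. Hence there are at most $8L/w$ maximal light intervals, and Case 2 contributes at most $8\iota L^3$.

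The total for the pair $z$ is at most $\iota L+8\iota L^3\le9\iota^4$. ∎

### A.3 Proof of Thm. 3.1

The reward supplied to the algorithm is denoted $\tilde r$. Each argument fails with probability at most a constant multiple of $\delta$, which is absorbed by rescaling $\delta$.

**(i) Finite horizon.** Include the stage in the state, so that $d=SAH$. Take $\tilde r=r/H$. Set $\gamma(z)=0$ at the last stage and $\gamma(z)=1$ elsewhere. Then (A2) holds with $h=V^*/H$, and $\Lambda_{KH}\le2K$. Take $L=\lceil\log_2(2KH)\rceil$.

An update changes $Q_n$ only at the stage just completed. The policy $\phi_k$ is therefore the greedy policy at the start of episode $k$. Let $Y_k\in[0,H]$ be the reward collected in that episode. Thm. 2.1 gives
$$
\sum_k[V^*(x_k)-Y_k]\le H\mathcal R_{KH}\le CH\big(\iota^5\sqrt{dK}+\iota^{10}d\big).
$$
By the Azuma–Hoeffding inequality, replacing $Y_k$ with its conditional mean $V^{\phi_k}(x_k)$ adds at most $H\sqrt{K\iota}$.

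The regret is also at most $HK$. The result follows since $\min\{K,\iota^{10}d\}\le\iota^5\sqrt{dK}$.

**(ii) Discounted reward.** Take $\tilde r=(1-\gamma)r$, $\gamma(z)\equiv\gamma$, $h=(1-\gamma)V^*$ and $L=\lceil\log_2(2T)\rceil$. Then $\Lambda_T\le2(1-\gamma)T$. The regret is at most
$$
\frac{\mathcal R_T}{1-\gamma}\le C\Big(\iota^5\sqrt{\frac{dT}{1-\gamma}}+\frac{\iota^{10}d}{1-\gamma}\Big).
$$
It is also at most $T$, so the second term is absorbed as in (i).

**(iii) Average reward.** For $\eta\in[0,1]$, a *run at level $\eta$* is a fresh copy of the algorithm started at the current state. It uses
$$
\tilde r=(r-\eta)/H_{\rm sp},\qquad \gamma(z)\equiv1,\qquad L=\lceil\log_2(2T)\rceil,
$$
and confidence level $\delta/T$.

If $\eta\le\eta^*$, then (A2) holds with $h=(h^*-\min h^*)/H_{\rm sp}$. Also $\Lambda_m\le m/H_{\rm sp}$. Counting time from the start of the run, Thm. 2.1 gives
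$$
\sum_{n<m}\big(\eta-r(Z_n)\big)\le\sqrt{bm}+b,\qquad m\le T, \tag{15}
$$
where $b=\lceil C\iota^{10}H_{\rm sp}d\rceil$ for a suitable $C\ge1$.

The search proceeds in phases $p=0,1,\dots$, starting from $\eta=1$. Put $\epsilon_p=2^{-p}$ and $\tau_p=b4^p$. In phase $p$, start a run at the current level, and proceed as follows.

- If the sum in (15) exceeds $2b2^p$, *abort* the run. Replace $\eta$ by $\eta-\epsilon_p$ and start a new run in the same phase.
- If the run completes $\tau_p$ steps without aborting, replace $\eta$ by $\min\{1,\eta+\epsilon_{p+1}\}$ and go to phase $p+1$.

The level stays in $[0,1]$, because it is a multiple of $\epsilon_p$ and a run at level zero cannot abort.

There are at most $T$ runs, so we may assume (15) for every run with $\eta\le\eta^*$. An abort then implies $\eta>\eta^*$. By induction, $\eta\ge\eta^*-\epsilon_p$ throughout phase $p$. The regret of any run in phase $p$, including one cut short at time $T$, is therefore at most
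$$
\epsilon_p\tau_p+2b2^p+1\le4b2^p.
$$

We next bound the number of runs in a phase. Put $\hat r=(r-\eta^*)/H_{\rm sp}$, $\theta=\epsilon_p$ and $\varphi=1+\theta h$. For every $z=(x,u)$ we have $\hat r(z)+P_zh\le h(x)$. Since $|\hat r|\le1/H_{\rm sp}$ and $|1/\varphi-1|\le\theta$,
$$
P_z\varphi\le\varphi(x)\Big(1-\frac{\theta\hat r(z)}{\varphi(x)}\Big)\le\varphi(x)\exp\big(-\theta\hat r(z)+\theta^2/H_{\rm sp}\big).
$$
Hence, for any inputs,
$$
\varphi(X_m)\exp\Big(\theta\sum_{n<m}\hat r(Z_n)-\theta^2m/H_{\rm sp}\Big)
$$
is a supermartingale with initial value at most 2. By Markov's inequality, except with probability $2e^{-\iota}\le\delta/T$, a completed run satisfies
$$
\sum_{n<\tau_p}\big(r(Z_n)-\eta^*\big)\le\theta\tau_p+H_{\rm sp}\iota/\theta\le2b2^p .
$$

Since the run did not abort, its level satisfies $\eta\le\eta^*+4\epsilon_p$. The next phase therefore starts with $\eta\le\eta^*+9\epsilon_{p+1}$, and contains at most ten runs. The same bound holds for phase zero.

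If $\bar p$ is the last phase, the total regret is at most $80b2^{\bar p}$. If $\bar p\ge1$, then $\tau_{\bar p-1}\le T$, and this bound is at most $160\sqrt{bT}$. If $\bar p=0$, the regret is at most $\min\{T,80b\}\le9\sqrt{bT}$.

**(iv) Shortest path.** Let $c$ denote the cost function. Away from the goal, take $\tilde r=-c/B_*$ and $\gamma(z)=1$. At the goal, take $\tilde r=1$ and $\gamma(z)=0$. The Bellman equation for $J^*$ gives (A2) with $h=1-J^*/B_*$.

Suppose that $m\le N$ is no later than the end of episode $K$. Then $\Lambda_m\le2K$. The number of completed episodes is at most the number begun, so the cost paid before time $m$ is at most
$$
\sum_{k\text{ begun}}J^*(x_k)+B_*\mathcal R_m\le\sum_{k\text{ begun}}J^*(x_k)+CB_*\big(\iota^5\sqrt{dK}+\iota^{10}d\big).
$$
This cost is also at least $c_{\min}(m-K)$. Choose $N$ to be the least power of two satisfying
$$
c_{\min}(N-K)>KB_*+CB_*\big(\iota^5\sqrt{dK}+\iota^{10}d\big).
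$$
Then all $K$ episodes end before time $N$, and the result follows. This choice gives $\iota=O(\log(2KB_*d/(c_{\min}\delta)))$.

**(v) Estimation with a simulator.** Add two terminal states, with rewards 0 and 1. Give every original pair reward 0 and discount factor 1. From a pair $z$, simulate an ordinary transition with probability $\gamma$. Otherwise move to a terminal state, choosing the one with reward 1 with probability $r(z)$.

The optimal value on the original states is $h=(1-\gamma)V^*$, so (A2) holds. The reward $Y$ of an episode lies in $\{0,1\}$.

Put $\epsilon=(1-\gamma)\varepsilon/2$ and $k_0=\lceil\iota/\epsilon^2\rceil$. Run a single copy of the algorithm, and treat the states in turn. For state $x$, run batches of $k_0$ episodes started at $x$. The *deficit* of a batch is the sum over its episodes of $V_n(x)-Y$, where $n$ is the starting time of the episode. Accept $x$, and go on to the next state, once a batch has deficit at most $\epsilon k_0$.

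By the Azuma–Hoeffding inequality and a union bound, we may assume that the rewards in every batch sum to at most $k_0(h(x)+\epsilon)$. Monotonicity then gives
$$
h(x)\le V_n(x)\le h(x)+2\epsilon
$$
at all times after $x$ is accepted. When all states have been accepted, $\widehat V=V_n/(1-\gamma)$ has the required accuracy.

Every batch has deficit at least $-\epsilon k_0$, and all but at most $S$ of them have deficit greater than $\epsilon k_0$. If a batch ends by time $N$, after a total of $K$ episodes, then Thm. 2.1 gives
$$
\epsilon(K-2Sk_0)\le C\big(\iota^5\sqrt{dK}+\iota^{10}d\big).
$$
Hence $K\le K_0:=\lceil C\iota^{10}d/\epsilon^2\rceil$.

The numbers of non-terminal steps in the episodes are independent and geometric. By a Chernoff bound, the first $K_0+k_0$ episodes take at most $4(K_0+k_0)/(1-\gamma)$ steps, with probability at least $1-\delta$. Choose $N$ to be the least power of two exceeding this quantity. The procedure then stops before time $N$, which gives the stated bound. ∎

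### A.4 Implementation details

**Sample statistics.** For each pair $z$ and level $j$, store a block index and the count $\nu$. For each $k$, also store the sum and the sum of squares of the observed slices. When $z$ is visited at time $n$, these statistics are reset if the stored index differs from $\lfloor n/2^j\rfloor$.

**Frozen value functions.** These need not be copied. For each state $x$ and level $j$, store a block index and one value. Before updating $x$ at time $n$, compare the stored index with $\lfloor n/2^j\rfloor$. If they differ, overwrite the index and save $V_n(x)$. Then $V_{a_j(n)}(x)$ is the saved value if the index is current, and is $V_n(x)$ otherwise.

**Complexity.** The greedy input is maintained in a binary tree of partial maxima. Each step therefore takes $O(L^2+\log|\mathsf U|)$ operations, counting a square root or a rounding as one operation. The rounding in (3b) makes every stored quantity an integer multiple of $N^{-2}$, of magnitude at most $N$. The total memory is $O(dL^3)$ bits.
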